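# How many objectives does second order symmetric duality need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Wolfe type second order symmetric dual pair with cone constraints, with a $C^4$ kernel $K:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ and $k\le m$. The strong duality theorem of Ahmad and Husain concludes that a weakly efficient primal solution has second order variable $p=0$ and is dual feasible with the same objective value. It is shown that if $\binom{m-k+3}{3}\ge k$, then almost every kernel has no such solution, so that no change of hypotheses can make the theorem apply to an open set of kernels. When the cone in $\mathbb R^m$ is polyhedral and is not the whole space, the bound is exact: if $\binom{m-k+3}{3}<k$, such solutions exist for all kernels in a ball of a weighted $C^4$ norm. For these cones we also find the exact threshold for the same point to solve the dual with its weights fixed.

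*Keywords:* Multiobjective programming; Second order symmetric duality; Cone constraints; Genericity; Borsuk–Ulam theorem

## 1. Introduction

First order symmetric duality is not disturbed by small changes of the data. The scalar dual pair of Dantzig et al. [4], carried over to cones by Bazaraa and Goode [2], has a common solution for every strongly convex–concave kernel. Mangasarian [11] introduced second order duals, and Mond [13] gave a symmetric version. Yang et al. [18] studied a multiobjective Wolfe type pair, whose strong duality theorem was revised by Gupta and Kailey [8]. Gulati et al. [6] treated the scalar pair over cones. Ahmad and Husain [1] combined these developments in a pair with $k$ objectives over closed convex cones $C_1\subseteq\mathbb R^n$ and $C_2\subseteq\mathbb R^m$. One of their hypotheses forces $k\le m$.

Further work has enlarged the models and the classes of functions [7,9], or has repaired duality theorems for related models [10,14]. The closest negative results known to us are those of Zălinescu [19], who reduced many notions of second order generalized convexity to simple intrinsic conditions. Such results limit particular hypotheses. Here we bound the range of the *conclusion* of strong duality, whatever hypotheses are used to reach it. Put

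$$\tau_j=\binom{j-k+3}{3}\quad(j\ge k),\qquad \tau_j=0\quad(j<k).$$

Suppose that $k\le m$ and that $C_2\ne\mathbb R^m$ is polyhedral. We prove the following for $C^4$ kernels.

- A weakly efficient primal solution with $p=0$, dual feasible with the same value, exists throughout some open set of kernels if and only if $\tau_m<k$.
- It can also be required to solve the dual, with the weights fixed as in [1], if and only if $\tau_m+\tau_n<k$.

The necessity of $\tau_m<k$ holds for all cones. It implies $k>m+1-(6m)^{1/3}$, so there must be nearly as many objectives as $y$-variables. The method of counting conditions on Taylor coefficients comes from Thom's transversality theory (see [5]). Genericity arguments were used for Pareto optima by Smale [15] and Wan [17], and in nonlinear programming by Spingarn and Rockafellar [16].

Section 2 recalls the dual pair and fixes the meaning of "open set" and "almost every". Section 3 proves the lower bounds on $k$. Section 4 constructs kernels that attain them, and Section 5 concludes.

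## 2. Notations and preliminaries

Let $C_1\subseteq\mathbb R^n$ and $C_2\subseteq\mathbb R^m$ be closed convex cones with nonempty interiors. The polar of a cone $C$ is $C^*=\{w:w^Ty\le0\text{ for all }y\in C\}$. **We assume throughout that $1\le k\le m$.** A *kernel* is a $C^4$ map $K:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$, and we write $z=(x,y)$. Inequalities between vectors are componentwise. For a symmetric trilinear form $T$ we write $T[h^3]=T[h,h,h]$, and we say that $T$ vanishes on a set if this cubic form does.

Let $e=(1,\dots,1)^T\in\mathbb R^k$ and $\Lambda=\{\lambda\ge0:\lambda^Te=1\}$. Fix a $k\times(k-1)$ matrix $J$ whose columns $J_1,\dots,J_{k-1}$ form an orthonormal basis of $e^\perp$. Put

$$L_\lambda=\lambda^TK,\qquad \Delta=J^TK.$$

For $k=1$, both $J$ and $\Delta$ are empty. If $\lambda^Te=1$, then

$$L_{\lambda+J\nu}=L_\lambda+\nu^T\Delta,\qquad K=(L_\lambda-\lambda^TJ\Delta)e+J\Delta. \tag{1}$$

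The dual pair of [1] can be written as follows.

$$\begin{aligned}
(\mathbf{WP})\quad&\text{Minimize}&&F=K(x,y)-\big[y^Tw+\tfrac12p^T\nabla_{yy}L_\lambda(x,y)p\big]e\\
&\text{subject to}&&w:=\nabla_yL_\lambda(x,y)+\nabla_{yy}L_\lambda(x,y)p\in C_2^*,\\
&&&x\in C_1,\quad\lambda>0,\quad\lambda^Te=1.\\[4pt]
(\mathbf{WD})\quad&\text{Maximize}&&G=K(u,v)-\big[u^Tw'+\tfrac12q^T\nabla_{xx}L_\lambda(u,v)q\big]e\\
&\text{subject to}&&w':=\nabla_xL_\lambda(u,v)+\nabla_{xx}L_\lambda(u,v)q\in-C_1^*,\\
&&&v\in C_2,\quad\lambda>0,\quad\lambda^Te=1.
\end{aligned}$$

The variables are $(x,y,\lambda,p)$ and $(u,v,\lambda,q)$. A feasible point is *weakly efficient* if no feasible point is strictly better in every objective.

**Definition 1.** A triple $(\bar x,\bar y,\bar\lambda)$ is a *duality point* if $(\bar x,\bar y,\bar\lambda,0)$ is weakly efficient for (WP), is feasible for (WD), and gives $F=G$. It is a *common solution* if this point is also weakly efficient for (WD) with $\lambda=\bar\lambda$ fixed.

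At a duality point, $0\le\bar x^T\nabla_xL_{\bar\lambda}=\bar y^T\nabla_yL_{\bar\lambda}\le0$. Hence it satisfies the Kuhn–Tucker conditions

$$\begin{aligned}
&x\in C_1,\quad-\nabla_xL_\lambda\in C_1^*,\quad x^T\nabla_xL_\lambda=0,\\
&y\in C_2,\quad\nabla_yL_\lambda\in C_2^*,\quad y^T\nabla_yL_\lambda=0.
\end{aligned}\tag{2}$$

**Definition 2.** For a triple $(\bar x,\bar y,\bar\lambda)$ let

$$\bar w=\nabla_yL_{\bar\lambda}(\bar z),\qquad\Lambda_0=\{\lambda\in\Lambda:\nabla_yL_\lambda(\bar z)=\bar w\}.$$

The triple is *regular* if $\nabla_{yy}L_\lambda(\bar z)$ is nonsingular for every $\lambda\in\Lambda_0$.

**Remark 1.** Theorem 2 of [1] concerns a weakly efficient solution $(\bar x,\bar y,\bar\lambda,\bar p)$ of (WP) at which

- **(H1)** $\nabla_{yy}L_{\bar\lambda}$ is nonsingular;
- **(H2)** $\nabla_yK_1,\dots,\nabla_yK_k$ are linearly independent;
- **(H3)** $\nabla_y^3L_{\bar\lambda}[\bar p,\bar p,\cdot]$ is not a nonzero element of their span;
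- **(H4)** $\nabla_y^3L_{\bar\lambda}[\bar p,\bar p,\cdot]\ne0$ if $\bar p\ne0$.

That theorem and its proof show that $\bar p=0$ and that $(\bar x,\bar y,\bar\lambda)$ is a duality point. The point is regular, because (H2) gives $\Lambda_0=\{\bar\lambda\}$. Second order invexity is then used in [1] to obtain a common solution.

**Remark 2.** If $\nabla_{yy}L_{\bar\lambda}$ is negative semidefinite, nothing is lost by taking $p=0$ in Definition 1. Indeed, equality of the objectives at feasible points $(\bar x,\bar y,\bar\lambda,\bar p)$ and $(\bar x,\bar y,\bar\lambda,0)$ means

$$-\bar y^Tw-\tfrac12\bar p^T\nabla_{yy}L_{\bar\lambda}\bar p+\bar x^T\nabla_xL_{\bar\lambda}=0.$$

All three terms are nonnegative. Thus $\nabla_{yy}L_{\bar\lambda}\bar p=0$, and $\bar p$ can be replaced by $0$.

Perturbations of a kernel are measured by

$$\|E\|=\max_{0\le j\le4}\ \sup_z\,(1+|z|)^j|\nabla^jE(z)|.$$

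Let $\mathcal P$ be the space of polynomial maps $\mathbb R^{n+m}\to\mathbb R^k$ of degree at most three. Put $M=\dim\mathcal P$ and $\rho(z)=\exp(-|z|^2)$.

**Definition 3.** A property of kernels *occurs stably* if there are a kernel $K^0$ and $\varepsilon>0$ such that every $K$ with $\|K-K^0\|<\varepsilon$ has it. It *fails for almost every kernel* if, for every kernel $K$, the set of $P\in\mathcal P$ for which $K+\rho P$ has it is Lebesgue null.

Since $P\mapsto\|\rho P\|$ is a norm on $\mathcal P$, these two possibilities exclude each other.

The *codimension* of a subset of a Euclidean space is the ambient dimension minus its Hausdorff dimension. We use the standard facts on semialgebraic sets from [3]: they are preserved by projections, they are finite unions of smooth manifolds, and their dimensions can be counted fibre by fibre.

Finally, for a real $C^4$ function $\phi$, define wherever its Hessian is nonsingular

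$$Q\phi=\nabla\phi^T(\nabla^2\phi)^{-1}\nabla\phi,\qquad\mathcal N\phi=\phi-\tfrac12Q\phi.$$

Differentiation gives

$$\nabla(\mathcal N\phi)=\tfrac12\nabla^3\phi[p,p,\cdot],\qquad p=-(\nabla^2\phi)^{-1}\nabla\phi. \tag{3}$$

If $\nabla\phi(0)=0$ and $\nabla^2\phi(0)$ is nonsingular, then $p(\eta)=-\eta+O(|\eta|^2)$. Integrating (3), we get

$$\mathcal N\phi(\eta)=\phi(0)+\tfrac16\nabla^3\phi(0)[\eta^3]+O(|\eta|^4). \tag{4}$$

The absence of a quadratic term in (4) is the source of the lower bounds.

## 3. Lower bounds on the number of objectives

Let $(\bar x,\bar y,\bar\lambda,0)$ be weakly efficient for (WP). Put

$$\phi_i(\eta)=K_i(\bar x,\bar y+\eta)-K_i(\bar z)-\bar w^T\eta,\qquad\phi_\lambda=\sum_i\lambda_i\phi_i.$$

For $\lambda\in\Lambda$ and every $\eta$ at which $\nabla^2\phi_\lambda$ is nonsingular, we have

$$\max_i\phi_i(\eta)\ge\tfrac12Q\phi_\lambda(\eta). \tag{5}$$

To see this for $\lambda>0$, take $p=-(\nabla^2\phi_\lambda(\eta))^{-1}\nabla\phi_\lambda(\eta)$. The point $(\bar x,\bar y+\eta,\lambda,p)$ has $w=\bar w$, so it is feasible. Its $i$th objective differs from that of the solution by $\phi_i(\eta)-\frac12Q\phi_\lambda(\eta)$, and these differences cannot all be negative. Continuity extends (5) to all of $\Lambda$.

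Let $D=\nabla_y\Delta(\bar z)$ be the $(k-1)\times m$ Jacobian, and define

$$Z=\{h\in\mathbb R^m:\ Dh=0,\ \ \nabla_y^3\Delta(\bar z)[h^3]\in\operatorname{range}D\}. \tag{6}$$

The following necessary condition makes no assumption on the rank of $D$.

**Lemma 1.** *If $(\bar x,\bar y,\bar\lambda,0)$ is weakly efficient for (WP) and $(\bar x,\bar y,\bar\lambda)$ is regular, then $\nabla_y^3L_{\bar\lambda}(\bar z)$ vanishes on $Z$.*

**Proof.** Let $g_i=\nabla\phi_i(0)$, $V=\operatorname{span}\{g_1,\dots,g_k\}$ and $\psi=\max_i\phi_i$. Since $\sum\bar\lambda_ig_i=0$ and $\bar\lambda>0$, there is $c>0$ with $\max_ig_i^Tv\ge c|v|$ on $V$.

Take $h\in Z$. As $Dh=0$, the numbers $g_i^Th$ are equal, and hence all zero. For small $t>0$, let $v_t$ minimize $\psi(th+v)$ over $v\in V$, $|v|\le t$, and put $\eta_t=th+v_t$. Then

$$c|v_t|-O(t^2)\le\psi(\eta_t)\le\psi(th)=O(t^2).$$

Thus $v_t=O(t^2)$, and the constraint $|v|\le t$ is inactive. The first order condition for minimizing a maximum gives $\lambda_t\in\Lambda$, supported on the indices with $\phi_i(\eta_t)=\psi(\eta_t)$, such that $\nabla\phi_{\lambda_t}(\eta_t)\perp V$.

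Choose a sequence $t\to0$ along which $\lambda_t\to\lambda$. Then $\sum\lambda_ig_i\in V\cap V^\perp$, so $\lambda\in\Lambda_0$. Eventually the support of $\lambda$ lies in that of $\lambda_t$, which gives $\phi_\lambda(\eta_t)=\psi(\eta_t)$. By regularity, (5) and (4),

$$0\le\mathcal N\phi_\lambda(\eta_t)=\tfrac16t^3\nabla_y^3L_\lambda(\bar z)[h^3]+O(t^4).$$

Write $\lambda=\bar\lambda+J\nu$. Since $\lambda\in\Lambda_0$, we have $\nu^TD=0$, and (6) gives $\nu^T\nabla_y^3\Delta(\bar z)[h^3]=0$. Therefore

$$\nabla_y^3L_{\bar\lambda}(\bar z)[h^3]=\nabla_y^3L_\lambda(\bar z)[h^3]\ge0.$$

The same argument applies to $-h\in Z$. □

**Lemma 2.** *The set $Z$ contains a nonzero vector. The cubic forms on $\mathbb R^m$ that vanish on $Z$ form a subspace of codimension at least $\tau_m$.*

**Proof.** The set $Z$ is defined by $\operatorname{rank}D$ linear forms and $k-1-\operatorname{rank}D$ cubic forms. By the Borsuk–Ulam theorem [12], every continuous odd map from the unit sphere of $\mathbb R^k$ to $\mathbb R^{k-1}$ has a zero. Hence every $k$-dimensional subspace of $\mathbb R^m$ contains a line through the origin that lies in $Z$.

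The pairs consisting of such a line and a $k$-dimensional subspace containing it form a semialgebraic set of dimension $\dim Z-1+(k-1)(m-k)$. This set projects onto a Grassmannian of dimension $k(m-k)$. Thus $\dim Z\ge m-k+1$.

Consequently $Z$ contains a smooth manifold of dimension $m-k+1$. Its projection on a suitable set of $m-k+1$ coordinates has an interior point. No nonzero cubic form in these coordinates vanishes on $Z$, and the cubic forms in these coordinates form a space of dimension $\tau_m$. □

To dispense with (H1) as well, we need to know how often a singular Hessian is compatible with (5).

**Lemma 3.** *In the space of pairs $(H,T)$ of symmetric bilinear and trilinear forms on $\mathbb R^m$, there is a semialgebraic set $\Sigma_m$ of codimension at least $m$ with the following property. Suppose that $\phi$ is $C^4$, $\nabla\phi(0)=0$ and $\nabla^2\phi(0)$ is singular. If $Q\phi$ is bounded above at the points near $0$ where it is defined, then $(\nabla^2\phi(0),\nabla^3\phi(0))\in\Sigma_m$.*

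**Proof.** For singular $H$, put $X=\ker H$, $d=\dim X$ and $d'=d(d+1)/2$. Let $\Theta h$ be the restriction of $T[h,\cdot,\cdot]$ to $X\times X$. Thus $\Theta$ maps $\mathbb R^m$ into the $d'$-dimensional space of symmetric bilinear forms on $X$. Let $\Sigma_m$ consist of the pairs with $H$ singular for which either $\Theta$ is not onto, or

$$T[h,h,\xi]=0\qquad(h\in\ker\Theta,\ \xi\in X). \tag{7}$$

Let $\phi$ be as stated, with derivatives $H,T$ at $0$, and suppose that $\Theta$ is onto. Split $\nabla\phi(\eta)=(g_1,g_2)$ and $\nabla^2\phi(\eta)=(H_{ij})$ according to $X\oplus X^\perp$. Near $0$ the block $H_{22}$ is invertible, and

$$Q\phi=g_2^TH_{22}^{-1}g_2+\beta^TS^{-1}\beta,$$

where

$$S=H_{11}-H_{12}H_{22}^{-1}H_{21},\qquad\beta=g_1-H_{12}H_{22}^{-1}g_2.$$

Since $S(\eta)=\Theta\eta+O(|\eta|^2)$, the map $S$ is a submersion near $0$. Each small zero of $S$ is therefore a limit of points where $S=\delta I$ with $\delta\downarrow0$. The bound on $Q\phi$ forces $\beta=0$ near $0$ on the manifold $\{S=0\}$, whose tangent space at $0$ is $\ker\Theta$.

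For $\xi\in X$, writing $\eta_2$ for the component of $\eta$ in $X^\perp$, we have

$$\xi^T\beta(\eta)=\tfrac12T[\eta,\eta,\xi]-T[\eta,\eta_2,\xi]+O(|\eta|^3).$$

Along a curve $\eta=th+o(t)$ in $\{S=0\}$, with $h\in\ker\Theta$, this equals $-\frac12t^2T[h,h,\xi]+o(t^2)$. This proves (7).

It remains to bound the codimension. Symmetric matrices of corank $d$ have codimension $d'$. Fix one such $H$.

If $\Theta$ is not onto, then $T$ annihilates the symmetric products $h\cdot\Omega$, $h\in\mathbb R^m$, for some nonzero symmetric 2-tensor $\Omega$ on $X$. For fixed $\Omega$ these are $m$ independent linear conditions, because multiplication by a nonzero polynomial is injective. Up to scale, $\Omega$ has $d'-1$ parameters. The total codimension is at least $d'+m-(d'-1)>m$.

If $\Theta$ is onto, let $j=\dim(X\cap\ker\Theta)$. The restriction of $T$ to $X$ then factors through the quotient by a $j$-dimensional subspace. For a fixed subspace, the number of conditions this imposes is

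$$\sum_{i=d-j+1}^d\frac{i(i+1)}2\ge j(d-j+1).$$

The subspace has $j(d-j)$ parameters, so at least $j$ conditions remain.

Now fix all entries of $T$ with at least two arguments in $X$. This fixes $\ker\Theta$, which contains $m-d'-j$ vectors with independent components in $X^\perp$. Applying (7) to these vectors, with one fixed $\xi\ne0$, gives $m-d'-j$ independent affine conditions on the entries with exactly one argument in $X$. The total is at least $d'+j+(m-d'-j)=m$. □

Next we convert conditions on derivatives into conditions on kernels. For a triple $(x,y,\lambda)$ satisfying (2) and $\lambda^Te=1$, define its *data* to be:

- the weight $\lambda$ and the vector $\zeta=(x-\nabla_xL_\lambda,\ y+\nabla_yL_\lambda)$;
- the derivatives of $L_\lambda$ of orders $0,2,3$ at $z$;
- the derivatives of $\Delta$ of orders $0,1,2,3$ at $z$.

The data lie in an affine space of dimension $M+k-1$.

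**Lemma 4.** *Let $\mathcal S$ be a semialgebraic set of data of codimension at least $c$, and let $K$ be a kernel. The set of $P\in\mathcal P$ for which $K+\rho P$ has a triple satisfying (2) with data in $\mathcal S$ has codimension at least $c-k+1$.*

**Proof.** By (2), the vectors $z$ and $(-\nabla_xL_\lambda,\nabla_yL_\lambda)$ are the metric projections of $\zeta$ onto $C_1\times C_2$ and its polar (Moreau's decomposition). They are therefore Lipschitz functions of $\zeta$. By (1), the point $z$ and all derivatives of $K+\rho P$ at $z$ up to order three are locally Lipschitz functions of the data.

Subtracting the derivatives of $K$ and dividing by $\rho$, we recover the third order Taylor polynomial of $P$ at $z$, which is $P$ itself. Since $K$ is $C^4$, this step is locally Lipschitz too. The set in question thus lies in a locally Lipschitz image of $\mathcal S$, and its dimension is at most $M+k-1-c$. □

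**Theorem 1 (Lower bound for duality points).** *Let $K$ be any kernel. The set of $P\in\mathcal P$ for which $K+\rho P$ has*

1. *a regular duality point has codimension at least $\tau_m-k+1$;*
2. *a nonregular duality point has codimension at least $m-k+1$.*

*In particular, if $\tau_m\ge k$, the existence of a duality point fails for almost every kernel.*

**Proof.** The set $Z$ depends only on the derivatives of $\Delta$. Once these are fixed, Lemmas 1 and 2 impose at least $\tau_m$ independent linear conditions on $\nabla_y^3L_{\bar\lambda}$ at a regular duality point. Lemma 4 gives the first assertion.

At a nonregular duality point, (5) and Lemma 3 give a vector $\nu\in\mathbb R^{k-1}$ with

$$\nu^TD=0,\qquad\big(\nabla_{yy}(L_{\bar\lambda}+\nu^T\Delta),\ \nabla_y^3(L_{\bar\lambda}+\nu^T\Delta)\big)\in\Sigma_m.$$

For $\nu=0$ this has codimension at least $m$ in the data. For each fixed $\nu\ne0$ it has codimension at least $2m$, so the union over $\nu\ne0$ has codimension at least $2m-k+1>m$. Lemma 4 gives the second assertion. □

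Requiring dual efficiency raises the bound.

**Theorem 2 (Lower bound for common solutions).** *If $C_2$ is polyhedral and $\tau_m+\tau_n\ge k$, the existence of a common solution fails for almost every kernel.*

**Proof.** By Theorem 1 we may assume $n\ge k$ and consider only regular common solutions $(\bar x,\bar y,\bar\lambda)$. By Lemma 4, it suffices to place their data in finitely many semialgebraic sets of codimension at least $k$. Write $L=L_{\bar\lambda}$, $\bar w'=\nabla_xL(\bar z)$ and $D'=\nabla_x\Delta(\bar z)$.

Let $\Gamma$ and $\Gamma'$ be the faces of $C_2$ and $C_2^*$ that contain $\bar y$ and $\bar w$ in their relative interiors. There are finitely many choices, so we fix them. Their spans $Y,Y'$ are orthogonal by (2). Put $b=\dim Y$ and $b'=\dim Y'$.

For $v\in C_2$, let $\chi_v(u)=L(u,v)-u^T\bar w'$. Where $\nabla^2\chi_v(u)$ is nonsingular, the choice $q=-(\nabla^2\chi_v)^{-1}\nabla\chi_v$ gives a feasible point of (WD) with

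$$G=K(u,v)-\big[u^T\bar w'+\tfrac12Q\chi_v(u)\big]e,\qquad\bar\lambda^TG=\mathcal N\chi_v(u). \tag{8}$$

*Case 1: $\nabla_{xx}L(\bar z)$ is singular.* By (8) and dual weak efficiency, $Q\chi_{\bar y}$ is bounded below near $\bar x$. Lemma 3, applied in $\mathbb R^n$ to $-\chi_{\bar y}(\bar x+\cdot)$, gives codimension at least $n\ge k$.

*Case 2: $\nabla_{xx}L(\bar z)$ is nonsingular and $D'\mathbb R^n+DY=\mathbb R^{k-1}$.* Let $h\in\ker D'$. The implicit function theorem gives a curve

$$u=\bar x+th+O(t^2),\qquad v=\bar y+O(t^2)\in\Gamma,\qquad\Delta(u,v)=\Delta(\bar z).$$

Along it, $G$ changes by a multiple of $e$. Since $\bar w\perp Y$ and $\nabla\chi_v(\bar x)=O(t^2)$, we have $\mathcal N\chi_v(\bar x)=\chi_{\bar y}(\bar x)+O(t^4)$. At a point $u'$ of the segment from $\bar x$ to $u$, we have $q=-(u'-\bar x)+O(t^2)$. Integrating (3) along this segment yields

$$\mathcal N\chi_v(u)=\chi_{\bar y}(\bar x)+\tfrac16t^3\nabla_x^3L(\bar z)[h^3]+O(t^4).$$

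Both signs of $t$ are allowed. Dual weak efficiency therefore forces $\nabla_x^3L(\bar z)$ to vanish on $\ker D'$, which has dimension at least $n-k+1$. This imposes at least $\tau_n$ conditions on $\nabla_x^3L$. Lemmas 1 and 2 impose at least $\tau_m$ on $\nabla_y^3L$. The codimension is at least $\tau_m+\tau_n\ge k$.

*Case 3: some $\nu\ne0$ satisfies $\nu^TD'=0$ and $\nu^TD|_Y=0$.* If $\nu^TD=0$, the $(k-1)\times(n+m)$ matrix $(D',D)$ has dependent rows. This has codimension $n+m-k+2>k$.

Otherwise, let $W=\ker D^T$ and $d=\dim W$, so that $\nu\notin W$. We count three groups of conditions, on separate parts of the data.

(a) The second component of $\zeta$ lies in $Y+Y'$. This gives $m-b-b'$ conditions.

(b) For fixed $W$ and $\nu$, the matrices $D',D$ satisfy $dm+n+b$ independent linear conditions. The subspace $W$ and the line through $\nu$ have at most $d(k-1)+k-2$ parameters. Since $m,n\ge k$, at least $d+b+2$ conditions remain.

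(c) The space $W'=\{\mu:D^T\mu\in Y'\}$ contains $W$ and has dimension at least $k-1-m+b'$. For small $\mu\in W'$ we have $\bar w+D^T\mu\in\Gamma'$. Hence $(\bar x,\bar y,\bar\lambda+J\mu,0)$ is feasible for (WP) with the same value $K(\bar z)$, and so is weakly efficient. By compactness of $\Lambda$, the corresponding triple is regular for small $\mu$. Lemma 1 now shows that $\mu^T\nabla_y^3\Delta$ vanishes on $Z$ for every $\mu\in W'$. The set $Z\ne\{0\}$ is determined by $D$ and the forms $\mu^T\nabla_y^3\Delta$ with $\mu\in W$. We obtain at least $\dim W'-d$ conditions on the remaining components of $\nabla_y^3\Delta$.

The total is at least

$$(m-b-b')+(d+b+2)+(k-1-m+b'-d)=k+1.\qquad\square$$

**Remark 3.**

(i) Only the smoothness and positivity of $\rho$ were used. Theorems 1 and 2 therefore also hold for the perturbations $K+P$.

(ii) For $k=1$ we have $Z=\mathbb R^m$. Thus all $m(m+1)(m+2)/6$ third derivatives in $y$ vanish wherever (H1)–(H4) hold at a solution. For example, $K=x^2+2y-\exp y$ with $C_1=C_2=\mathbb R_+$ has no duality point. The only solution of (2) is the saddle point $(0,\ln2)$, and $K_{yyy}=-2$ there.

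(iii) The proof of the mixed integer theorem [1, Theorem 4] applies strong duality after the integer variables have been fixed. These have only countably many values. Suppose there are $m'$ continuous $y$-variables and $\tau_{m'}\ge k$. Then, for almost every perturbation $\rho P$ in the continuous variables, none of the resulting continuous pairs has a duality point. Such perturbations preserve the separability assumed in [1].

## 4. Kernels attaining the bounds

In this section $C_2\ne\mathbb R^m$ is polyhedral, while $C_1$ remains arbitrary. Choose orthonormal coordinates in which $C_2\subseteq\{y_m\ge0\}$ and a facet of $C_2$ lies in $\{y_m=0\}$. By scaling a relative interior point of this facet, choose $y^0$ with $y_m^0=0$ and

$$\{y:y_m=0,\ |y-y^0|\le3\}\subseteq C_2.$$

Choose $x^0$ so that the closed unit ball about it lies in $C_1$. Put $z^0=(x^0,y^0)$, $\xi=x-x^0$ and $\eta=y-y^0$.

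Let $A$ and $B$ be the $(k-1)\times n$ and $(k-1)\times m$ matrices with ones on the main diagonal and zeros elsewhere. With $\omega(h)=\sqrt{1+|h|^2}$ and $\gamma>0$, define

$$K^*=\Big[\tfrac12|\xi|^2-\tfrac12|\eta|^2-\eta_m+\gamma\omega(\xi)-\gamma\omega(\eta)\Big]e+J\big(\tfrac12A\xi+B\eta\big).$$

Near this kernel, the third order conditions of Section 3 suffice for global weak efficiency.

**Lemma 5.** *There are $\gamma,\varepsilon_0>0$ with the following property. Let $\bar\lambda^Te=1$, and let $\|K-K^*\|$, $|\bar z-z^0|$ and $|\bar\lambda-e/k|$ be at most $\varepsilon_0$. Suppose that at $\bar z$*

$$\bar y_m=0,\qquad\nabla_xL_{\bar\lambda}=0,\qquad\partial L_{\bar\lambda}/\partial y_j=0\quad(j<m), \tag{9}$$

$$\nabla_y^3L_{\bar\lambda}\ \text{ vanishes on }\ker\nabla_y\Delta. \tag{10}$$

*Then every $K_i$ is strongly convex–concave, and $(\bar x,\bar y,\bar\lambda)$ is a duality point at which (H1)–(H4) hold with $\bar p=0$. It is a common solution if, in addition,*

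$$\nabla_x^3L_{\bar\lambda}\ \text{ vanishes on }\ker\nabla_x\Delta. \tag{11}$$

**Proof.** We take $0<\varepsilon_0\le\gamma$, both small. The letters $c,\kappa$ denote positive constants that depend only on $n,m,k,z^0$ and may change from line to line. Put $E=K-K^*$. We use

$$|\nabla^j\omega(h)|\le\kappa(1+|h|)^{1-j}\quad(1\le j\le5),\qquad|\nabla^jE(z)|\le\varepsilon_0(1+|z|)^{-j}\quad(0\le j\le4). \tag{12}$$

Everywhere, the Hessian of each $K_i$ is within $\kappa\gamma$ of $\operatorname{diag}(I,-I)$, and $\nabla\Delta$ is within $\kappa\varepsilon_0$ of $(\frac12A,B)$. This gives strong convexity–concavity and (H1). For $\alpha\in\mathbb R^k$,

$$\nabla_y(\alpha^TK)(\bar z)=(J^T\alpha,0,\dots,0,-e^T\alpha)+O(\varepsilon_0|\alpha|),$$

which gives (H2). Conditions (H3) and (H4) are trivial for $\bar p=0$. By (9), $\bar w$ is a negative multiple of the last coordinate vector. Hence (2) holds, and $(\bar x,\bar y,\bar\lambda,0)$ is feasible for both problems with value $K(\bar z)$.

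For a function $f$, write

$$R[f](y,y')=f(y)+\nabla f(y)^T(y'-y)+\tfrac12(y'-y)^T\nabla^2f(y)(y'-y)-f(y').$$

This is linear in $f$ and vanishes when $f$ is quadratic.

Let $(x,y,\lambda,p)$ be any feasible point of (WP). Write $\lambda=\bar\lambda+J\nu$, and put

$$a=x-\bar x,\quad h=y-\bar y,\quad s^2=|a|^2+|\nu|^2,\quad\sigma=\min\{1,|h|\},\quad y'=\bar y+B^T\nu.$$

Since $|\nu|\le\sqrt2$ and $k\le m$, we have $y'\in C_2$. Also put

$$\delta=K(x,y)-K(\bar z),\qquad\Pi=\max_i\delta_i-\lambda^T\delta\ge0,\qquad\mathcal R(x,\lambda,y')=R[L_\lambda(x,\cdot)](y,y').$$

Direct expansion gives

$$\lambda^TF-L_\lambda(x,y')-\mathcal R(x,\lambda,y')=-w^Ty'-\tfrac12(y'-y-p)^T\nabla_{yy}L_\lambda(x,y)(y'-y-p)\ge0.$$

As $F-K(x,y)$ is a multiple of $e$, it follows that

$$\max_i\big(F_i-K_i(\bar z)\big)\ge\Pi+\big[L_\lambda(x,y')-L_\lambda(\bar z)\big]+\mathcal R(x,\lambda,y'). \tag{13}$$

We estimate the right side in three steps.

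*Step 1.* By (9), $\nabla L_{\bar\lambda}(\bar z)$ annihilates $(a,B^T\nu)$. Using $L_\lambda=L_{\bar\lambda}+\nu^T\Delta$ and $BB^T=I$, we obtain

$$\begin{aligned}
L_\lambda(x,y')-L_\lambda(\bar z)&\ge\tfrac12|a|^2-\tfrac12|\nu|^2+\nu^T\big(\tfrac12Aa+\nu\big)-\kappa\gamma s^2\\
&\ge\big(\tfrac14-\kappa\gamma\big)s^2.
\end{aligned}\tag{14}$$

*Step 2.* Only $-\gamma\omega(\eta)+\lambda^TE$ contributes to $\mathcal R$. For arbitrary $x$, $\lambda\in\Lambda$ and $|y'-y^0|\le3$, the first derivatives of $\mathcal R$ in $x,\lambda,y'$ are bounded by $\kappa\gamma\min\{1,|y-y'|^2\}$. For $|y-y'|\le1$ this follows from Taylor's theorem. Otherwise it follows term by term from (12), because $|y-y'|\le\kappa(1+|y|)$.

Integrating along the segment from $(\bar x,\bar\lambda,\bar y)$ to $(x,\lambda,y')$ gives

$$\begin{aligned}
|\mathcal R(x,\lambda,y')-\mathcal R(\bar x,\bar\lambda,\bar y)|&\le\kappa\gamma s(\sigma^2+|\nu|^2)\\
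&\le\big(\tfrac18+\kappa\gamma\big)s^2+\kappa\gamma^2\sigma^4.
\end{aligned}\tag{15}$$

*Step 3.* Up to a quadratic polynomial, $L_{\bar\lambda}(\bar x,\bar y+h)$ equals $-\gamma\omega(h)+f(h)$, where

$$f(h)=\bar\lambda^TE(\bar x,\bar y+h)-\gamma\big[\omega(\bar y-y^0+h)-\omega(h)\big].$$

The first term contributes

$$R[-\gamma\omega](h,0)=\gamma\Big[1-\frac{1+\frac32|h|^2}{(1+|h|^2)^{3/2}}\Big]=\frac{3\gamma}2\int_0^{|h|}\frac{t^3\,dt}{(1+t^2)^{5/2}}\ge c\gamma\sigma^4. \tag{16}$$

For the second term we claim that

$$|R[f](h,0)|\le\kappa\varepsilon_0(\Pi+s^2+\sigma^4). \tag{17}$$

By (12), $|\nabla^jf(h)|\le\kappa\varepsilon_0(1+|h|)^{-j}$ for $j\le4$. Hence $|R[f](h,0)|\le\kappa\varepsilon_0$ for all $h$. This proves (17) when $|h|\ge1$ or $|\nu|\ge1/(4k)$.

In the remaining case every $\lambda_i\ge1/(2k)$, so $\Pi\ge c|J^T\delta|$. Moreover, $J^T\delta=Dh+O(|a|+|h|^2)$. Since $\omega$ is even, the form $T=\nabla^3f(0)$ equals $\nabla_y^3L_{\bar\lambda}(\bar z)$, and

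$$R[f](h,0)=\tfrac16T[h^3]+O(\varepsilon_0|h|^4),\qquad|T|\le\kappa\varepsilon_0.$$

The matrix $D$ is close to $B$, which has maximal rank, so $\operatorname{dist}(h,\ker D)\le\kappa|Dh|$. By (10),

$$|T[h^3]|\le\kappa\varepsilon_0|h|^2|Dh|\le\kappa\varepsilon_0|h|^2\big(\Pi+|a|+|h|^2\big).$$

This proves (17).

Combining (13)–(17), we get

$$\max_i\big(F_i-K_i(\bar z)\big)\ge(1-\kappa\varepsilon_0)\Pi+\big(\tfrac18-\kappa\gamma\big)s^2+(c\gamma-\kappa\gamma^2-\kappa\varepsilon_0)\sigma^4. \tag{18}$$

Choose first $\gamma$ and then $\varepsilon_0$ so small that all three coefficients are positive. This proves weak efficiency in (WP).

Now assume (11), and let $(u,v,\bar\lambda,q)$ be feasible for (WD). Redefine

$$h=u-\bar x,\quad s=|v-\bar y|,\quad\sigma=\min\{1,|h|\},\quad\delta=K(\bar z)-K(u,v),\quad\Pi=\max_i\delta_i-\bar\lambda^T\delta.$$

The expansion leading to (13), with comparison point $\bar x\in C_1$, gives

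$$\max_i\big(K_i(\bar z)-G_i\big)\ge\Pi+\big[L_{\bar\lambda}(\bar z)-L_{\bar\lambda}(\bar x,v)\big]+R[-L_{\bar\lambda}(\cdot,v)](u,\bar x).$$

The bracket is at least $(\frac12-\kappa\gamma)s^2$, because $\bar w^T(v-\bar y)\le0$. As in Step 2, replacing $v$ by $\bar y$ in the last term costs at most $\kappa\gamma s\sigma^2$.

Step 3 applies to $-L_{\bar\lambda}(\bar x+h,\bar y)$ with $\nu=0$, with $v-\bar y$ in place of $a$, and with (11) in place of (10). The distance estimate holds because $\nabla_x\Delta(\bar z)$ is close to $\frac12A$, which has maximal rank. Thus $\max_i(K_i(\bar z)-G_i)$ is bounded below by the right side of (18). This proves weak efficiency in (WD). □

It remains to solve (9)–(11). The $k-1$ free weights serve as unknowns, and any shortage is made up by parameters in the kernel.

**Theorem 3 (Sharpness).** *Let $C_2\ne\mathbb R^m$ be polyhedral, and let $r=\tau_m$ or $r=\tau_m+\tau_n$. There exist a real analytic kernel $K^0$, a subspace $\mathcal P_0\subseteq\mathcal P$ of dimension $\max\{0,r-k+1\}$, and $\varepsilon>0$ with the following property. Whenever $\|K-K^0\|<\varepsilon$, there is $P\in\mathcal P_0$ such that*

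1. *every component of $K+\rho P$ is strongly convex–concave;*
2. *$K+\rho P$ has a duality point at which (H1)–(H4) hold;*
3. *this point is a common solution if $r=\tau_m+\tau_n$.*

*In particular, if $r<k$, these conclusions hold for $K$ itself.*

**Proof.** Fix $\gamma,\varepsilon_0$ from Lemma 5. Let $\pi_1,\dots,\pi_{\tau_m}$ be the cubic monomials in $\eta_k,\dots,\eta_m$. If $r>\tau_m$, let $\pi_{\tau_m+1},\dots,\pi_r$ be the cubic monomials in $\xi_k,\dots,\xi_n$. Put $l=\min\{r,k-1\}$ and $\hat\rho=\rho/\rho(z^0)$. Define

$$K^0=K^*+\theta\hat\rho\sum_{j=1}^l\pi_jJ_j,\qquad\mathcal P_0=\operatorname{span}\{\pi_je:l<j\le r\},$$

where $\theta>0$ is so small that $\|K^0-K^*\|\le\varepsilon_0/2$. For $t\in\mathbb R^r$ and $K$ near $K^0$, set

$$\lambda(t)=\frac ek+\sum_{j=1}^lt_jJ_j,\qquad K_t=K+\theta\hat\rho\sum_{j=l+1}^rt_j\pi_je,\qquad L=\lambda(t)^TK_t.$$

Note that $J^TK_t=\Delta$ does not depend on $t$. For $K=K^0$,

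$$L=\lambda(t)^TK^*+\theta\hat\rho\sum_{j=1}^rt_j\pi_j. \tag{19}$$

Keep $y_m=0$, and regard $(x,y_1,\dots,y_{m-1},t)$ as $n+m-1+r$ unknowns near the base point $z=z^0$, $t=0$. The subspace $\ker\nabla_y\Delta$ is a graph over $\ker B$. The restriction of $\nabla_y^3L$ to it can therefore be written as a cubic form on $\ker B$, which has $\tau_m$ coefficients. If $r>\tau_m$, treat $\nabla_x^3L$ and $\ker A$ in the same way.

Let $\Phi_K$ consist of these $r$ coefficients, together with $\nabla_xL$ and $\partial L/\partial y_j$ for $j<m$. The system $\Phi_K=0$ is square. It expresses (9) and (10), and also (11) if $r>\tau_m$. When $\tau_n=0$, condition (11) holds automatically, since $\nabla_x\Delta$ is injective.

The map $\Phi_{K^0}$ is smooth and vanishes at the base point. We show that its Jacobian there is nonsingular. Let $(\dot\xi,\dot\eta,\dot t)$ be in the kernel of the Jacobian, with $\dot\eta_m=0$, and put $\mu=(\dot t_1,\dots,\dot t_l,0,\dots,0)\in\mathbb R^{k-1}$. By (19), the linearization of (9) is

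$$(1+\gamma)\dot\xi+\tfrac12A^T\mu=0,\qquad-(1+\gamma)\dot\eta+B^T\mu=0. \tag{20}$$

Hence $\dot\xi\perp\ker A$ and $\dot\eta\perp\ker B$.

At the base point all third derivatives of $L$ in $z$ vanish. The motion of the subspaces therefore contributes nothing to the linearization of (10) and (11). Since $\nabla^4\omega(0)[\dot\eta,h,h,h]=-3|h|^2h^T\dot\eta$, the linearization of (10) is

$$3\gamma|h|^2h^T\dot\eta+6\theta\sum_{j=1}^{\tau_m}\dot t_j\pi_j(h)=0\qquad(h\in\ker B).$$

The first term is zero, so $\dot t_j=0$ for $j\le\tau_m$. If $r>\tau_m$, the same calculation for (11) gives $\dot t_j=0$ for the remaining indices. Then (20) gives $\dot\xi=0$ and $\dot\eta=0$.

Thus $\Phi_{K^0}$ has Brouwer degree $\pm1$ on every sufficiently small ball about the base point. Fix such a ball on which $|z-z^0|\le\varepsilon_0$, $|\lambda(t)-e/k|\le\varepsilon_0$ and $\|K_t-K\|\le\varepsilon_0/4$. On this ball $\Phi_K$ is continuous, and it tends uniformly to $\Phi_{K^0}$ as $\|K-K^0\|\to0$. For sufficiently small $\varepsilon\le\varepsilon_0/4$, it therefore has a zero. Lemma 5 applies to $K_t$ at this zero. □

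**Corollary 1 (Exact thresholds).** *Let $k\le m$, and let $C_2\ne\mathbb R^m$ be polyhedral. The following are equivalent:*

1. *the existence of a weakly efficient solution of (WP) satisfying (H1)–(H4) occurs stably;*
2. *the existence of a duality point occurs stably;*
3. *$\binom{m-k+3}{3}<k$.*

*The existence of a common solution occurs stably if and only if $\tau_m+\tau_n<k$. Each of these properties, when it does not occur stably, fails for almost every kernel.*

**Proof.** Combine Remark 1 with Theorems 1–3. □

**Remark 4.**

(i) The largest $m\ge k$ for which duality points occur stably is as follows.

| Number of objectives $k$ | 1 | 2–4 | 5–10 | 11–20 | 21–35 |
|---|---|---|---|---|---|
| Largest $m$ | none | $k$ | $k+1$ | $k+2$ | $k+3$ |

(ii) The codimension in the first part of Theorem 1 is also exact. Take $r=\tau_m\ge k$ in Theorem 3. The set of $P$ for which $K^0+\rho P$ has a regular duality point projects onto a neighbourhood of zero in $\mathcal P/\mathcal P_0$. Its codimension is therefore at most, and hence equal to, $\tau_m-k+1$.

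(iii) The stable common solutions of Theorem 3 cannot be obtained by the invexity argument of [1]. That argument passes through the inequality $\bar\lambda^TF\ge\bar\lambda^TG$ for all feasible pairs with weight $\bar\lambda$. At a regular duality point, this inequality gives $\mathcal N\phi_{\bar\lambda}\ge0$ near zero, so $\nabla_y^3L_{\bar\lambda}(\bar z)=0$ by (4). These are $\binom{m+2}{3}\ge k$ conditions. By Lemma 4 and Theorem 1, the existence of a duality point whose weight satisfies that inequality fails for almost every kernel.

## 5. Conclusion

For $k\le m$, the conclusion of Wolfe type second order strong duality can hold on an open set of $C^4$ kernels only if $\binom{m-k+3}{3}<k$. For polyhedral $C_2\ne\mathbb R^m$, the nondegeneracy hypotheses of Ahmad and Husain are satisfied on an open set whenever this inequality holds. Weakening them may cover more kernels, but it cannot enlarge this range of dimensions. For the same cones, the exact condition for stable common solutions is $\tau_m+\tau_n<k$.

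These results concern the conclusion drawn in [1], in which the same point and weights serve in both programs. We have not treated the case $k>m$, or the sharpness of the bounds for nonpolyhedral $C_2$.

## References

[1] I. Ahmad, Z. Husain, On multiobjective second order symmetric duality with cone constraints, European Journal of Operational Research 204 (2010) 402–409.

[2] M.S. Bazaraa, J.J. Goode, On symmetric duality in nonlinear programming, Operations Research 21 (1973) 1–9.

[3] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[4] G.B. Dantzig, E. Eisenberg, R.W. Cottle, Symmetric dual nonlinear programs, Pacific Journal of Mathematics 15 (1965) 809–812.

[5] M. Golubitsky, V. Guillemin, Stable Mappings and Their Singularities, Springer, New York, 1973.

[6] T.R. Gulati, S.K. Gupta, I. Ahmad, Second-order symmetric duality with cone constraints, Journal of Computational and Applied Mathematics 220 (2008) 347–354.

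[7] T.R. Gulati, H. Saini, S.K. Gupta, Second-order multiobjective symmetric duality with cone constraints, European Journal of Operational Research 205 (2010) 247–252.

[8] S.K. Gupta, N. Kailey, A note on multiobjective second-order symmetric duality, European Journal of Operational Research 201 (2010) 649–651.

[9] S.K. Gupta, N. Kailey, Second-order multiobjective symmetric duality involving cone-bonvex functions, Journal of Global Optimization 55 (2013) 125–140.

[10] Z. Husain, I. Ahmad, Note on Mond–Weir type nondifferentiable second order symmetric duality, Optimization Letters 2 (2008) 599–604.

[11] O.L. Mangasarian, Second- and higher-order duality in nonlinear programming, Journal of Mathematical Analysis and Applications 51 (1975) 607–620.

[12] J. Matoušek, Using the Borsuk–Ulam Theorem, Springer, Berlin, 2003.

[13] B. Mond, Second order duality for nonlinear programs, Opsearch 11 (1974) 90–99.

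[14] S. Sethi, N. Kailey, S. Saini, Modified converse duality for multiobjective higher order Wolfe type dual program with cone constraints, Yugoslav Journal of Operations Research 33 (2023) 233–237.

[15] S. Smale, Global analysis and economics I: Pareto optimum and a generalization of Morse theory, in: M.M. Peixoto (Ed.), Dynamical Systems, Academic Press, New York, 1973, pp. 531–544.

[16] J.E. Spingarn, R.T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, Mathematics of Operations Research 4 (1979) 425–430.

[17] Y.-H. Wan, On local Pareto optima, Journal of Mathematical Economics 2 (1975) 35–42.

[18] X.M. Yang, X.Q. Yang, K.L. Teo, S.H. Hou, Multiobjective second order symmetric duality with F-convexity, European Journal of Operational Research 165 (2005) 585–591.

[19] C. Zălinescu, On second-order generalized convexity, Journal of Optimization Theory and Applications 168 (2016) 802–829.
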